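\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{World Models from Odds:\\ A Short Proof of Structural Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that performs well on a few goals tied to one transition reveals the
probability $p$ of that transition through its choices. The \textbf{structural
certification} theorem of \citet{lu} bounds the error of the revealed estimate by
$\mathcal O(1/n)+\mathcal O(\delta)$, for $n$ trials and a small failure rate
$\delta$. We give a short, self-contained proof. Up to a common factor, each probe
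goal offers two bets worth $q(1-p)$ and $(1-q)p$, where $q$ is known. These numbers
differ by exactly $q-p$, and the smaller is at most $p(1-p)$, so a bound on regret
is already a bound on error. With the original probes and the original estimate,
we obtain the sharper bound $\frac1{2(n+1)}+\frac{\delta}{1-\delta}p(1-p)$ for
every $\delta<1$. The same argument applies to probes of depth $\mathcal O(\log n)$.
\end{abstract}

\section{Introduction}

A goal-conditioned agent is often available only as a black box: we give it a goal
and watch what it does. Before trusting it with a plan that depends on a particular
transition, we would like to know whether its choices reflect the true probability
of that transition. \citet{richens} showed that the choices of a competent agent
carry this information. If the agent is near-optimal on goals of depth $n$, its
policy determines the transition probabilities to within $\mathcal O(1/\sqrt n)$.

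\citet{lu} turned this into a test for one transition at a time. They query the
agent on $n$ probe goals and check whether its answers are consistent with a
failure rate $\delta<1/2$. Their main result (Theorem~3.2 there) states that, when
a transition of probability $p$ passes this filter, the answers determine an
estimate $\hat p$ with
\begin{equation}\label{eq:original}
|\hat p-p|\le\frac1{2(n+1)}\cdot\frac1{1-2\delta}+\frac{\delta}{1-2\delta}\,p(1-p).
\end{equation}

Their proof, the only one we know, has several stages. It imports the optimal
success probabilities from \citet{richens} and solves for the ends of an interval
containing $p$. It splits each end into a grid point and a bias, and bounds the two
biases separately. A Lipschitz estimate then moves these bounds from the grid to
$p$, which puts the error on both sides of an inequality. Solving that inequality
produces the factor $1/(1-2\delta)$. This leads us to ask:

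\begin{center}
\emph{Can the error bound be read directly from the agent's regret on a single probe?}
\end{center}

\subsection{Contributions}

It can, once the two options in a probe are scaled so that their difference is the
distance from $p$ to a grid point.

\textit{A direct proof.} We replace the interval, the biases, the Lipschitz estimate
and the implicit inequality by the identity $q(1-p)-(1-q)p=q-p$. The one
probabilistic fact we need is proved in a paragraph. The complete argument is in
Appendix~\ref{app:proof} and uses no result from earlier papers.

\textit{Structural certification at full strength.} Theorem~\ref{thm:main} implies
\eqref{eq:original} for the same probes and the same estimate. It holds for all
$\delta<1$ and $n\ge1$, and it identifies exactly what the filter certifies.

\textit{Shallower probes.} The proof depends only on the ratio between the values of
the two options. The same ratios can be produced at depth $\mathcal O(\log n)$
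(Corollary~\ref{cor:short}).

Appendix~\ref{app:related} discusses earlier work and the ideas we take from it, and
Appendix~\ref{app:table} compares the two proofs.

\section{Problem Formulation}

We work in the setting of \citet{lu}.

\subsection{Environment}

The environment is a controlled Markov process with states $\boldsymbol S$, actions
$\boldsymbol A$ and transition probabilities $P_{ss'}(a)$.

\begin{assumption}\label{ass:env}
(i) $\boldsymbol S$ and $\boldsymbol A$ are finite, and $|\boldsymbol A|\ge2$.
(ii) Whatever the past, action $a$ in state $s$ leads to $s'$ with probability
$P_{ss'}(a)$.
(iii) From any state, any other state can be reached with probability one by some
finite sequence of actions.
\end{assumption}

A \emph{sequential goal} $\langle\varphi_1,\dots,\varphi_d\rangle$ of depth $d$ is
checked along a trajectory $\tau=(s_0,a_0,s_1,a_1,\dots)$ from left to right, with a
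clock that starts at time $0$. Let $E$ be a condition on the current state and
action. The subgoal $[E]$ requires $E$ now. The subgoal $\bigcirc[E]$ advances the
clock by one step and then requires $E$. The subgoal $\Diamond[E]$ advances the clock
to the first time, the present included, at which $E$ holds, and fails if there is
none. These are the goals of \citet{richens}, with the semantics written out by
\citet[Section~2]{cifuentes}. A \emph{goal} $\psi$ is a finite disjunction of
sequential goals, and its depth is the largest of their depths. We write
$\tau\models\psi$ when $\tau$ satisfies $\psi$.

Throughout, we fix an initial state $s_0$, a transition $(s,a,s')$ and an action
$b\ne a$, and we write $p=P_{ss'}(a)$. The case $s'=s$ is allowed.

\subsection{General Agents}

An \emph{agent} $\pi$ assigns to each goal a deterministic policy, that is, a map from
histories to actions. Maxima below range over such policies. Randomized policies are
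mixtures of these and do no better.

\begin{definition}[\citealp{lu}]
A set of goals of depth at most $d$ is \emph{$(s,a,s')$-specific} if the optimal
success probability of each of its goals is a function of $p$ alone. Such a set is
\emph{$(\delta,d)$-bounded} for $\pi$ if each of its goals $\psi$ satisfies
\begin{equation}\label{eq:bounded}
P(\tau\models\psi\mid\pi,s_0)\ge(1-\delta)\max_{\pi'}P(\tau\models\psi\mid\pi',s_0).
\end{equation}
\end{definition}

\subsection{Probe Goals}

A \emph{trial} is a step at which the agent takes $a$ in $s$. Its outcome is $1$ if
the next state is $s'$, and $0$ otherwise. Put $\varphi=\Diamond[S=s,A=a]$,
$\varphi^1=\bigcirc[S=s']$ and $\varphi^0=\bigcirc[S\ne s']$. For an action $x$ and a
word $w\in\{0,1\}^m$, the goal
\[
\chi(x,w)=\langle[A=x],\varphi,\varphi^{w_1},\dots,\varphi,\varphi^{w_m}\rangle
\]
says that the first action is $x$ and that the first $m$ trials take place and have
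outcomes $w$. For $U,W\subseteq\{0,1\}^m$, define the \emph{probe}
\[
\psi(U,W)=\bigvee_{w\in U}\chi(a,w)\ \vee\ \bigvee_{w\in W}\chi(b,w),
\]
which has depth $2m+1$. The agent bets on $U$ by opening with $a$, and on $W$ by
opening with $b$. We say that it \emph{completes the trials} if, given the probe, it
performs at least $m$ trials with probability one.

\citet{lu} use two families $\psi_r=\psi(U_r,W_r)$, $1\le r\le n$, both with $m=n$.
Writing $|w|$ for the number of ones in $w$, they are
\begin{align*}
\text{the \emph{count probes}:}\quad &U_r=\{w:|w|=r-1\}, & W_r&=\{w:|w|=r\};\\
\text{the \emph{tail probes}:}\quad &U_r=\{w:|w|<r\}, & W_r&=\{w:|w|\ge r\}.
\end{align*}
They use the first family for $0<p<1$ and the second for $p\in\{0,1\}$. As in their
Algorithm~1 and the restatement of their theorem in their Appendix~D, the parameter
$n$ counts trials, so the depth is $2n+1$.

\section{Main Results}

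Let $q_r=r/(n+1)$ for $0\le r\le n+1$. For $1\le r\le n$, give the first actions on
the $r$th probe the \emph{scores}
\[
v_r(a)=q_r(1-p),\qquad v_r(b)=(1-q_r)p,\qquad v_r(x)=0\quad\text{for }x\notin\{a,b\}.
\]
Algorithm~\ref{alg:cert} checks that the agent always picks a nearly best score.

\begin{algorithm}[ht]
\caption{Certification of $(s,a,s')$ by Scores}
\label{alg:cert}
\begin{algorithmic}[1]
\REQUIRE Agent $\pi$, probes $\psi_1,\dots,\psi_n$, failure rate $\delta$, true
probability $p$
\STATE \textbf{Query.} Let $x_r$ be the first action of $\pi$ from $s_0$ on $\psi_r$,
for $r=1,\dots,n$.
\STATE \textbf{Estimate.} Let $k\in\{0,\dots,n\}$ be the length of the initial run of
$b$'s in $x_1,\dots,x_n$. Set $\hat p=(k+\tfrac12)/(n+1)$.
\STATE \textbf{Filter.} Certify the transition if and only if
\begin{equation}\label{eq:test}
v_r(x_r)\ge(1-\delta)\max\{v_r(a),v_r(b)\}\qquad\text{for }r=1,\dots,n.
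\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Structural certification]\label{thm:main}
Let Assumption~\ref{ass:env} hold, let $\pi$ be an agent, and fix $\delta\in[0,1)$ and
$n\ge1$. Both probe families are $(s,a,s')$-specific, and Algorithm~\ref{alg:cert} has
the following properties.
\begin{enumerate}
\item[(i)] \textbf{Filtering.} Use the count probes if $0<p<1$, and the tail probes if
$p\in\{0,1\}$. If the probes are $(\delta,2n+1)$-bounded for $\pi$, the transition is
certified. Conversely, if it is certified, the probes are $(\delta,2n+1)$-bounded for
every agent that has the same first actions as $\pi$ and completes the trials.
\item[(ii)] \textbf{Recovery.} With either family and any $p\in[0,1]$, if the
transition is certified, then the estimate $\hat p$, computed from the agent's first
actions alone, satisfies
\begin{equation}\label{eq:main}
|\hat p-p|\le\frac1{2(n+1)}+\frac{\delta}{1-\delta}\,p(1-p).
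\end{equation}
In particular, \eqref{eq:original} holds when $\delta<1/2$, and the error is
$\mathcal O(1/n)+\mathcal O(\delta)$ in that range.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The idea is that the scores are proportional
to the values of the two bets, so \eqref{eq:test} is the regret condition
\eqref{eq:bounded} in different units. The estimate is the midpoint of
$[q_k,q_{k+1}]$. If $p$ lies outside this interval, the agent took the worse bet at
the nearer end $q_r$, and the score it lost there is exactly $|p-q_r|$.

\paragraph{Relation to the original algorithms.}
Solving \eqref{eq:test} for $p$ gives
\[
p\le\frac{q_r}{1-\delta(1-q_r)}\quad\text{if }x_r=a,
\qquad
p\ge\frac{(1-\delta)q_r}{1-\delta q_r}\quad\text{if }x_r=b.
\]
These are the constraints in Algorithm~1 of \citet{lu}, whose loop index is our $r-1$
and whose $r^\star$ is our $k$. That algorithm also requires $k<n$. Since the proof of
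(ii) uses nothing about $x_1,\dots,x_n$ except \eqref{eq:test}, the bound
\eqref{eq:main} holds for every transition it certifies, with the estimate it returns.
For $p\in\{0,1\}$, exactly one of the two scores is positive, so \eqref{eq:test} says
that every answer is $a$ if $p=0$ and every answer is $b$ if $p=1$. This is the test
in their Algorithm~3, and here $k/n$ recovers $p$ exactly.

\paragraph{Properties of the certificate.}
Like the original algorithms, ours needs $p$ in order to filter, and it reads only
first actions. For any filter of this kind, the converse in (i) needs the proviso
about completing the trials. Indeed, for $n\ge2$, an agent that opens optimally and
never takes $a$ again has the first actions of an optimal agent, yet never succeeds.
If the agent's actual success probabilities are available, no proviso is needed. One
then checks \eqref{eq:bounded} itself against the explicit optimal values in
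Lemma~\ref{lem:value}. This decides boundedness for every agent, and by (i) and (ii)
the bound \eqref{eq:main} holds whenever the check succeeds.

\medskip
The count probes are not the only goals whose values are proportional to the scores.

\begin{corollary}[Certification at logarithmic depth]\label{cor:short}
Let $j=\lceil\log_2n\rceil$. There is an $(s,a,s')$-specific family of $n$ probes of
depth $4j+3$ for which both parts of Theorem~\ref{thm:main} hold for all $0<p<1$, with
$4j+3$ in place of $2n+1$.
\end{corollary}

The proof is in Appendix~\ref{app:short}.

\section{Conclusion and Discussion}

\textbf{The two error terms.} The first term of \eqref{eq:main} is half a grid step.
The second bounds the score that a certified agent may lose on one probe. The
singularity of \eqref{eq:original} at $\delta=1/2$ comes from the original method of
proof, since the same estimate obeys \eqref{eq:main} for all $\delta<1$.

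\textbf{The role of depth.} \citet{lu} interpret the rate $1/n$ as a limit imposed by
goal depth. Corollary~\ref{cor:short} shows that it depends on the choice of probes.
For $\delta=0$, $n=2^j$ and $0<p<1$, goals of depth $4j+3$ determine $p$ to within
$2^{-j-1}$. This does not contradict the statement of their lower bound (Theorem~3.3
there), which concerns agents that violate \eqref{eq:bounded}.

\textbf{Future directions.} For fixed $\delta>0$, the second term of \eqref{eq:main}
does not shrink with depth, whereas the bound of \citet{richens} tends to zero. It
would be useful to know the best joint dependence on depth and $\delta$ over all
specific goal sets.

\appendix

\section{Related Work}\label{app:related}

\paragraph{World models from goal competence.}
Letting the first action select a bet on repeated trials is the idea of
\citet{richens}. Their Lemma~6 computes the optimal success probabilities, and
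\citet[Lemma~2]{cifuentes} states it for individual words. Lemma~\ref{lem:value} below
is this known fact. We prove it by sampling the outcomes in advance, a standard device
known in bandit theory as the reward-stack model \citep[Chapter~4]{lattimore}.
\citet{cifuentes} also treats stochastic agents and partial observability, and obtains
error $\mathcal O(\log n/n)$ from goals of depth $n$ and width two.

\paragraph{Structural certification.}
The closest work is \citet{lu}. The theorem, the comparison of adjacent counts, the
filter and the midpoint estimate are theirs. Our contribution is the analysis through
scores, together with the sharper bound and the shallower probes that follow from it.

\paragraph{Bets and lotteries.}
Measuring a belief by the odds at which an agent changes sides is a classical idea of
Ramsey and de Finetti. \citet{nayebi} expresses the regret of a binary choice through
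the gap between its two values, and recovers probabilities in mean square by comparing
them with a grid of external lotteries. \citet{goyal} study when first actions can be
continued to a competent policy, which is also the viewpoint of
Theorem~\ref{thm:main}(i). They build nearly fair lotteries from parity tests and
obtain asymptotic guarantees under partial observability. Corollary~\ref{cor:short}
uses the fact that words of equal length with equally many ones are equally likely,
which underlies the randomness extractors of \citet{vonneumann} and \citet{elias}.

\section{The Original Proof vs.\ This Proof}\label{app:table}

Table~\ref{tab:compare} lists what becomes of each step of the original argument.

\begin{table}[ht]
\centering\small
\caption{Comparison of the Two Proofs}\label{tab:compare}
\begin{tabular}{@{}p{0.19\textwidth}p{0.41\textwidth}p{0.32\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{lu}} & \textbf{This Work}\\
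\midrule
Values of the probes & Cited, for $s\ne s'$ & Proved, for all $s,s'$\\
\addlinespace
Switch from $b$ to $a$ & Taken in the interior, for large $n$ &
Any $k\in\{0,\dots,n\}$, for every $n$\\
\addlinespace
From choices to error & Two interval ends, two bias bounds, two Lipschitz estimates and
an implicit inequality & The identity $v_r(a)-v_r(b)=q_r-p$ on one probe\\
\addlinespace
$p\in\{0,1\}$ & Separate algorithm, with cited analysis & Same test and same proof\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first compute the values of the two bets. Let $\mu(w)=p^{|w|}(1-p)^{m-|w|}$, with
$0^0=1$, be the law of $m$ independent Bernoulli$(p)$ variables.

\begin{lemma}\label{lem:value}
A policy achieves $\psi(U,W)$ with probability at most $\mu(U)$ if it opens with $a$,
at most $\mu(W)$ if it opens with $b$, and $0$ otherwise. Equality holds if it
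completes the trials, which is possible after any first action. Hence the optimal
success probability is $\max\{\mu(U),\mu(W)\}$.
\end{lemma}

\begin{proof}
Draw independent states $Z_1,Z_2,\dots$ from $P_{s\,\cdot}(a)$ in advance, and let the
$i$th trial lead to $Z_i$. Sample all other steps afresh. Each $Z_i$ is unseen until it
is used, so the trajectory has the correct law under every policy. The word
$Y=(\mathbf 1[Z_i=s'])_{i\le m}$ has law $\mu$. A policy that opens with $a$ succeeds
exactly when $Y\in U$ and at least $m$ trials take place. The same holds for $b$ and
$W$, and any other opening fails. This gives the bounds and the case of equality. By
Assumption~\ref{ass:env}(iii), after any first action a policy can go to $s$ and take
$a$, and repeat this $m$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:value}, the optimal success probability of a probe depends only on
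$p$, so every family of probes is $(s,a,s')$-specific.

\emph{(i) Filtering.} For each $r$ there is $c_r>0$ such that
\begin{equation}\label{eq:scale}
\mu(U_r)=c_r\,v_r(a),\qquad \mu(W_r)=c_r\,v_r(b).
\end{equation}
For the count probes with $0<p<1$, take $c_r=\binom{n+1}{r}p^{r-1}(1-p)^{n-r}$, since
$\binom n{r-1}=q_r\binom{n+1}r$ and $\binom nr=(1-q_r)\binom{n+1}r$. For the tail
probes with $p\in\{0,1\}$, the two values are $1-p$ and $p$, so take $c_r=1/q_r$ if
$p=0$ and $c_r=1/(1-q_r)$ if $p=1$.

By Lemma~\ref{lem:value}, the right side of \eqref{eq:bounded} for $\psi_r$ is $c_r$
times the right side of \eqref{eq:test}. For an agent that opens with $x_r$, the left
side of \eqref{eq:bounded} is at most $c_r$ times the left side of \eqref{eq:test},
with equality if the agent completes the trials. This proves both directions.

\emph{(ii) Recovery.} The right side of \eqref{eq:test} is positive, so every $x_r$ is
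$a$ or $b$. The estimate $\hat p$ is the midpoint of $[q_k,q_{k+1}]$, an interval of
length $1/(n+1)$. If $p$ lies in this interval, \eqref{eq:main} holds. Otherwise, let
$q_r$ be the end nearer to $p$, and consider the chosen score $v=v_r(x_r)$:
\begin{itemize}
\item if $p<q_k$, then $r=k\ge1$ and $x_r=b$, so $v=(1-q_r)p\le p(1-p)$;
\item if $p>q_{k+1}$, then $r=k+1\le n$ and $x_r=a$, so $v=q_r(1-p)\le p(1-p)$.
\end{itemize}
Since $v_r(a)-v_r(b)=q_r-p$, in both cases the other score is $v+|p-q_r|$. Thus
\eqref{eq:test} reads $v\ge(1-\delta)(v+|p-q_r|)$, and so
\[
|p-q_r|\le\frac{\delta}{1-\delta}\,v\le\frac{\delta}{1-\delta}\,p(1-p).
\]
Adding $|\hat p-q_r|=\frac1{2(n+1)}$ gives \eqref{eq:main}. For $\delta<1/2$, each term
of this bound is at most the corresponding term of \eqref{eq:original}.
\end{proof}

\section{Proof of Corollary~\ref{cor:short}}\label{app:short}

\begin{proof}
Take $m=2j+1$, so that the depth is $4j+3$. There are $\binom mj\ge2^j\ge n$ words with
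$j$ ones, and equally many with $j+1$ ones. For $1\le r\le n$, let $U_r$ consist of $r$
words of the first kind and $W_r$ of $n+1-r$ words of the second. Then
\[
\mu(U_r)=r\,p^j(1-p)^{j+1},\qquad \mu(W_r)=(n+1-r)\,p^{j+1}(1-p)^j,
\]
so \eqref{eq:scale} holds with $c_r=(n+1)p^j(1-p)^j>0$. The proof of
Theorem~\ref{thm:main} uses no other property of $U_r$ and $W_r$.
\end{proof}

\end{document}
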